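# Expected Shortfall Model Averaging with Omitted Predictors: Minimax Limits and Carleman's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage model averaging for expected shortfall (ES) is known to be optimal for the true ES risk when the first-stage approximation error vanishes. This paper determines what is possible when omitted predictors prevent it from vanishing. We study a linear location-scale model with a fixed number of bounded continuous predictors, independent of the omitted ones. The scale is bounded above and below, and the innovation has a bounded density and four moments. Suppose that the scale varies with the observed predictors and that the $L_k$ norms of the omitted terms are at most known constants $m_k$. We prove that the minimax excess risk has the exact order

$$
\frac1n+\Big(\sum_{2\le k\le\log n}\frac1{m_k}\Big)^{-4}.
$$

For fixed bounds $m_k$, it therefore tends to zero if and only if Carleman's series $\sum_k1/m_k$ diverges. The rates for bounded, sub-Gaussian and sub-exponential omitted terms are $(\log n)^{-4}$, $(\log n)^{-2}$ and $(\log\log n)^{-4}$. We construct averaging weights that attain the bound, and show that neither heteroskedasticity nor independence can be dropped.

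*Keywords:* Asymptotic optimality; Forecast combination; Minimax lower bound; Quasi-analyticity; Tail risk

## 1 Introduction

Forecasts of downside risk inform capital requirements, portfolio choice and macroeconomic policy. For a continuous integrable variable $Y$ and a level $\tau\in(0,1)$, the Value-at-Risk (VaR) is the $\tau$-quantile, and the expected shortfall is the mean below it. By Rockafellar and Uryasev (2000),

$$
\mathrm{ES}_\tau(Y)=\max_v\{v-\tau^{-1}\mathbb E(v-Y)_+\},\tag{1}
$$

with the maximum attained at the VaR.

This representation underlies two-stage ES regression, which fits a quantile model and then regresses a pseudo response on the predictors. Barendse (2020) developed the approach, He, Tan and Zhou (2023) treated heavy tails, and Zhang et al. (2025) treated sparse models. Li, Zhang and He (2026) gave an alternative based on optimization. In these papers, the target is the ES given the observed predictors.

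Wu, Zhang and Zeng (2026), henceforth WZZ, pursue a harder target. Their response depends on infinitely many predictors, only some of which are observed, and their oracle risk refers to the ES given all of them. Their Theorem 4 shows that ES model averaging (ESMA) is asymptotically optimal for this risk. It relies on their Assumption 10(iv), which requires the first-stage approximation error to be negligible. Without that assumption, their guarantee concerns only a pseudo-ES. This leaves open whether another procedure could do without it.

The difficulty is that omitted predictors resemble noise, which connects the problem to deconvolution. Fan (1991) obtained logarithmic rates for known supersmooth noise, and Dattner, Reiß and Trabs (2016) estimated quantiles using an auxiliary noise sample. Gassiat, Le Corff and Lehéricy (2022) handled unknown noise for light-tailed multivariate signals. Here the noise law is unknown, no auxiliary sample exists, and the innovation may have heavy tails.

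The closest work concerns random coefficient regression. Beran and Hall (1992) and Masten (2018) link identification to moment determinacy. For regressors with limited variation, Gaillac and Gautier (2021, 2022) give identification results in quasi-analytic classes and rates for the coefficient density under tail restrictions on the slopes. Our model has a random coefficient form, but both coefficients may have only four moments. We also seek matching risk bounds for every sequence of moment restrictions on the omitted terms.

We make three contributions, under the assumptions summarized in the abstract and stated in Section 3. First, we prove a lower bound for all forecasts in terms of Carleman's series truncated at $\log n$. Second, we attain that bound without knowing the law of the omitted predictors, which may enter both location and scale. When the series diverges, this gives asymptotically optimal weights without Assumption 10(iv). Third, we give examples showing that ESMA retains a nonvanishing excess risk, and that identification fails without heteroskedasticity or independence.

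Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 works out examples, and Section 5 concludes. The Supplement contains the proofs.

## 2 Methodology

The data generating process of WZZ is $Y=\sum_j\beta_jX_j+(\sum_j\alpha_jX_j)\eta$. Let $X=(1,W^\top)^\top$, with $W\in\mathbb R^d$, collect the observed predictors. Let $U$ and $V$ be the contributions of the omitted predictors to the two sums. Then

$$
Y=X^\top\beta+U+(S+V)\eta,\qquad S=X^\top\alpha=\alpha_0+\alpha_W^\top W.\tag{2}
$$

We take $X$, $(U,V)$ and $\eta$ to be independent, and normalize so that $\mathbb EU=\mathbb EV=\mathbb E\eta=0$ and $\mathbb E\eta^2=1$. The sample $\mathcal D_n$ consists of $n$ independent copies of $(X,Y)$.

Let $v^*$ be the VaR given all predictors, and let $\widetilde Y^*=v^*-\tau^{-1}(v^*-Y)_+$. The oracle risk of WZZ for a forecast $\hat e$ is

$$
R^\ddagger(\hat e)=\mathbb E[\{\widetilde Y^*-\hat e(X)\}^2\mid\mathcal D_n],
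$$

evaluated at a new observation. We have $\mathbb E(\widetilde Y^*\mid X)=X^\top\theta_0$, where $\theta_0=\beta+\alpha\,\mathrm{ES}_\tau(\eta)$. Hence the excess risk over the best forecast based on $X$ is

$$
\mathcal E(\hat e)=R^\ddagger(\hat e)-\inf_eR^\ddagger(e)=\mathbb E[\{\hat e(X)-X^\top\theta_0\}^2\mid\mathcal D_n].
$$

Our estimator has two stages, each using half of the sample. The first stage estimates $\beta$ by least squares. It then uses the identity

$$
\operatorname{Var}(Y\mid X)=(\alpha_0+\alpha_W^\top W)^2+\mathbb EU^2+\mathbb EV^2.\tag{3}
$$

We fit a quadratic $\hat c+2\hat l^\top W+W^\top\hat QW$ to the squared residuals by least squares, and set

$$
\hat\alpha_0=\|\hat l\|/(\operatorname{tr}\hat Q)^{1/2},\qquad\hat\alpha_W=\hat l/\hat\alpha_0.\tag{4}
$$

The second stage estimates $\Pi(v)=\mathbb E(v-\eta)_+$. With $A=U+V\eta$, the standardized residual is

$$
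(Y-X^\top\beta)/S=\eta+zA,\qquad z=1/S.
$$

Heteroskedasticity thus supplies a range of contamination levels $z$, from which we extrapolate to $z=0$. Put $z_i=1/(X_i^\top\hat\alpha)$ and $\hat R_i=z_i(Y_i-X_i^\top\hat\beta)$. The basic estimator is

$$
\hat\Pi(v)=\sum_i\omega_i\,\psi_b(v-\hat R_i),
$$

where $\psi_b$ is a smoothed version of $x_+$ and the $\omega_i$ are signed extrapolation weights. Section S.3 specifies both, together with a modification for very small omitted terms. With $\bar v=\min(\tau,1-\tau)^{-1/2}$, we define

$$
\hat\theta=\hat\beta+\hat\alpha\max_{|v|\le\bar v}\{v-\tau^{-1}\hat\Pi(v)\}.\tag{5}
$$

If any step is undefined, we set $\hat\theta=0$.

Finally, consider candidate coefficients $\theta_{(1)},\dots,\theta_{(M)}$, and write $\theta(w)=\sum_lw_l\theta_{(l)}$ for $w$ in the simplex $\mathcal H_M$. We choose

$$
\hat w\in\operatorname*{argmin}_{w\in\mathcal H_M}\sum_i\{X_i^\top\theta(w)-X_i^\top\hat\theta\}^2.\tag{6}
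$$

**Remark 1.** Extrapolating in the contamination level is the idea of the simulation-extrapolation method of Cook and Stefanski (1994). Here the observed scale replaces the simulation step, so the contaminating law need not be known. The choice of $\omega$ follows the optimal recovery principle of Donoho (1994).

## 3 Theoretical Results

Fix $\tau$, $d\ge1$ and $B\ge10$. Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on these quantities. We write $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.** The variables $X$, $(U,V)$ and $\eta$ are independent and normalized as in Section 2. The density of $\eta$ is at most $B$, and $\mathbb E\eta^4\le B$. Moreover, $\|\beta\|\le B$ and $B^{-1}\le S+V\le B$ almost surely.

**Assumption 2.** We have $\|W\|\le B$, and $W$ has a density that is at least $B^{-1}$ on the ball of radius $B^{-1}$ about the origin.

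**Assumption 3.** $\|\alpha_W\|\ge B^{-1}$.

**Assumption 4.** $\mathbb E(|U|+|V|)^k\le m_k^k$ for every integer $k\ge2$, where $0<m_2\le m_3\le\cdots\le\infty$ and $m_4\le B$.

Assumption 1 allows a heavy-tailed innovation and arbitrary dependence between $U$ and $V$. Independence of the observed and omitted predictors also holds in the simulation designs of WZZ. Assumptions 2 and 3 make the observed scale vary over an interval.

We call $m=(m_k)$ an envelope, and let $\mathcal P(m)$ be the class of models (2) satisfying Assumptions 1–4. Our constants do not depend on $m$, so the envelope may change with $n$. Define

$$
T_n=\sum_{2\le k\le\log n}m_k^{-1},\qquad r_n=n^{-1}+T_n^{-4}.
$$

**Theorem 1.** *For every envelope $m$ and every $n\ge n_0$,*

$$
\inf_{\hat e}\sup_{P\in\mathcal P(m)}P\{\mathcal E(\hat e)\ge c\,r_n\}\ge\frac14,
$$

*where the infimum is over all forecasts. The bound already holds over two models in which $V=0$ and which share $\alpha$ and the laws of $X$ and $U$.*

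The next theorem shows that this bound is sharp.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $C$ and $n_0$, depending also on $\gamma$, with the following property. For every envelope $m$ and every $n\ge n_0$, the estimator (5), tuned using $m$ and $B$, satisfies*

$$
\sup_{P\in\mathcal P(m)}P\{\|\hat\theta-\theta_0\|^2>Cr_n\}\le\gamma.
$$

*The same bound holds for the excess risk of $\hat e(x)=x^\top\hat\theta$.*

Thus $r_n$ is the minimax rate. Knowing the law of the omitted terms would not improve it, and allowing them to enter the scale does not worsen it. The two theorems immediately give the following characterization.

**Corollary 1.** *For a fixed envelope $m$, there is a forecast whose excess risk tends to zero in probability uniformly over $\mathcal P(m)$ if and only if $\sum_{k\ge2}1/m_k=\infty$.*

This is Carleman's condition from the moment problem. It concerns only the omitted predictors, and the response itself may have an infinite fifth moment.

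We next return to model averaging. Write $R^\ddagger(w)$ for the oracle risk of $x^\top\theta(w)$.

**Theorem 3.** *Suppose Assumptions 1–4 hold. Let $M$ be arbitrary, and let the candidates, which may depend on the data, satisfy $\max_l\|\theta_{(l)}\|\le B'$. For $n\ge n_0$, with probability at least $1-\gamma$, the weights (6) satisfy*

$$
\frac{R^\ddagger(\hat w)}{\inf_{w\in\mathcal H_M}R^\ddagger(w)}\le1+Cr_n,
$$

*where $C$ and $n_0$ depend also on $\gamma$ and $B'$. Conversely, there are two nonrandom candidates of norm at most $C$ for which every weight rule has ratio at least $1+cr_n$, with probability at least $1/4$, under some $P\in\mathcal P(m)$.*

When $T_n\to\infty$, Theorem 3 gives the oracle optimality in Theorem 4 of WZZ, with different weights and without Assumption 10(iv). The last theorem shows that both structural conditions behind this gain are needed.

**Theorem 4.** *Enlarge $\mathcal P(m)$ in either of the following ways:*

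*(i) drop Assumption 3;*

*(ii) replace independence of $(U,V)$ and $X$ by $\mathbb E\{(U,V)\mid X\}=0$.*

*In each case, for every envelope, the class contains two models with the same law of $(X,Y)$ whose targets are at $L_2$ distance at least $cm_2^2$. Hence, for every $n$, every forecast has excess risk at least $cm_2^4$ with probability at least $1/2$ under one of them.*

**Remark 2.** Consistency does not require a sharp envelope. Take $m_2=m_3=m_4=B$ and $m_k=Bk(\log\log n)^{1/2}$ for $k\ge5$. Then $T_n\to\infty$, and every fixed sub-exponential law with $\mathbb E(|U|+|V|)^4\le B^4$ eventually satisfies Assumption 4. Under Assumptions 1–3, one estimator is therefore consistent for all such laws.

## 4 Examples

### 4.1 Gaussian Omitted Predictors

In Design 1 of WZZ, the omitted term is Gaussian. We combine this feature with a linear scale. Let

$$
W\text{ be uniform on the unit ball},\qquad S=2+W_1,\qquad\beta=0,\qquad V=0,\tag{7}
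$$

and let $U\sim N(0,\delta^2)$ for a fixed $\delta\in(0,1]$.

**Proposition 1.** *(i) Suppose $\eta\sim N(0,1)$, all ESMA candidates are linear in $X$, and each second-stage candidate has an intercept. With probability tending to one, every convex combination of the second-stage fits has excess risk at least $c\delta^4$.*

*(ii) Over the innovation laws allowed by Assumption 1, the minimax excess risk has order $n^{-1}+\delta^4/(\log n)^2$, even when $\delta$ is known.*

Thus no reweighting of the ESMA fits removes their bias. The estimator (5) removes it at a logarithmic rate, and no forecast does so faster in the worst case.

### 4.2 Other Tails

Table 1 evaluates $T_n^{-4}$ for omitted terms of size $\delta\le1$. Under Assumptions 1–4, the parametric rate is attainable exactly when $T_n\gtrsim n^{1/4}$. For bounded omitted terms, this means $\delta\lesssim n^{-1/4}\log n$.

**Table 1.** Minimax excess risk, apart from the term $n^{-1}$

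| Omitted terms | $m_k$ | Order of $T_n^{-4}$ |
|---|---|---|
| Bounded | $\delta$ | $\delta^4/(\log n)^4$ |
| Sub-Gaussian | $\delta\sqrt k$ | $\delta^4/(\log n)^2$ |
| Sub-exponential | $\delta k$ | $\delta^4/(\log\log n)^4$ |
| Slightly heavier | $\delta k\log k$ | $\delta^4/(\log\log\log n)^4$ |
| Stretched exponential | $\delta k^{3/2}$ | $\delta^4$ |

## 5 Conclusion

Under Assumptions 1–4, the cost of omitted predictors for the oracle ES risk is determined by a truncated Carleman sum. When the series diverges, the approximation condition of WZZ can be removed by changing the procedure. When it converges, no forecast is uniformly consistent.

Our upper bound treats a fixed number of observed predictors and is tuned to the envelope. We make no claim about its numerical performance at moderate sample sizes. Growing dimension, adaptation to the envelope, and the transition as heteroskedasticity disappears remain open.

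## Supplement

### S.1 Proof of Theorem 1

We use the standard two-point bound. Suppose two models share the law of $X$, their targets are at $L_2$ distance $\Delta$, and their sample laws are at total variation distance $t$. Then any forecast has excess risk at least $\Delta^2/4$ with probability at least $(1-t)/2$ under one of them.

The following lemma uses a high-frequency perturbation, as in deconvolution lower bounds (Fan, 1991).

**Lemma S.1.** *Consider (7) with $\mathbb EU=0$ and $\mathbb EU^2\le B^2$. Suppose that $\Omega\ge1$ and $|\mathbb Ee^{itU}|\le8n^{-4}$ for $|t|\ge\Omega/3$. There are two innovation laws satisfying Assumption 1 whose targets are at distance at least $c\Omega^{-2}$ and whose sample laws are at total variation distance at most $C/n$.*

*Proof.* Let $p_0$ be the Student density with six degrees of freedom, scaled to unit variance, and let $q$ be its $\tau$-quantile. Choose a real even Schwartz function $G$ with $G(0)=1$ and Fourier transform supported in $\{1\le|t|\le2\}$. Set

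$$
p_1(x)=p_0(x)+c_*G''\{\Omega(x-q)\}.
$$

Since $p_0$ has polynomial tails, a small $c_*>0$ ensures $|p_1-p_0|\le p_0/2$ for all $\Omega\ge1$. All moments of the perturbation vanish, including its integral. Thus both densities have mean zero, variance one and fourth moment six, and both are bounded by one.

Because $G'(0)=0$, they share the quantile $q$. Their expected shortfalls differ by

$$
\frac{c_*}{\tau\Omega^2}\int_{-\infty}^0xG''(x)\,dx=-\frac{c_*}{\tau\Omega^2}.
$$

As $S\ge1$, the targets have the claimed separation.

Given $S=s\in[1,3]$, the difference $u$ of the two densities of $Y/s$ is the convolution of $p_1-p_0$ with the law of $U/s$. Plancherel's identity gives $\|u\|_{L_2}\le Cn^{-4}$. Also $\int x^2|u(x)|\,dx\le C$. Splitting the integral at $|x|=n$ yields

$$
\|u\|_{L_1}\le\sqrt{2n}\,\|u\|_{L_2}+Cn^{-2}\le Cn^{-2}.
$$

Total variation is subadditive over independent observations, which completes the proof. ∎

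We now construct $U$ from a product of sinc functions, a classical device (Ingham, 1934). Here $\operatorname{sinc}x=\sin x/x$. Put

$$
L=\lceil4\log n\rceil,\qquad a_k=\min\{m_k,(\log n)/T_n\}\quad(k\ge2),\qquad a_1=a_2.
$$

By monotonicity of $m$, we have $\Lambda:=\sum_{k\le L}1/a_k\le CT_n$. Let $U_0$ have density proportional to

$$
\operatorname{sinc}^2(\Lambda u)\prod_{k\le L}\operatorname{sinc}^2(u/a_k).
$$

Its characteristic function vanishes for $|t|\ge4\Lambda$.

The inequality $\operatorname{sinc}^2x\ge1-x^2/3$ shows that the displayed function is at least $4/9$ on $|u|\le1/\Lambda$. Also $|u\operatorname{sinc}(u/a)|\le a$ and $\int\operatorname{sinc}^2(\Lambda u)\,du=\pi/\Lambda$. Therefore

$$
\mathbb E|U_0|^k\le\frac{9\pi}8\,a_1\cdots a_k\le4a_k^k,\qquad k\le L.
$$

In particular, $P(|U_0|>ea_L)\le4e^{-L}$.

Define $U=e^{-1}U_0\mathbb I(|U_0|\le ea_L)$. This variable is symmetric. It satisfies Assumption 4 for $2\le k\le L$ by the moment bound, and for $k>L$ because $|U|\le a_L$. Moreover,

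$$
|\mathbb Ee^{itU}|\le8e^{-L}\le8n^{-4},\qquad|t|\ge4e\Lambda.
$$

Apply Lemma S.1 with $\Omega=\max(1,12e\Lambda)$. Since $T_n\ge1/B$, we have $\Omega\le CT_n$, which gives the lower bound $cT_n^{-4}$.

For the bound $c/n$, take $U=0$ and Gaussian $\eta$ in (7), and shift the intercept by $n^{-1/2}$. The Kullback–Leibler divergence between the sample laws is at most $1/2$, so their total variation distance is at most $1/2$. Choosing the pair that gives the larger bound proves Theorem 1. ∎

### S.2 Two Extrapolation Lemmas

Let $K\ge2$ and $\mu_1\le\cdots\le\mu_{2K}=:\mu$, with $\mu_k\ge k$. Put $M_0=1$ and $M_k=\mu_1\cdots\mu_k$. Suppose that

$$
\sum_{k=2}^K\mu_k^{-1}\ge e\bar z,\tag{S.1}
$$

and define

$$
\mathcal F=\{f\in C^{2K}[0,\bar z]:\ \sup|f^{(k)}|\le M_k\text{ for }2\le k\le2K\}.
$$

The first lemma is a form of Bang's (1953) argument; see also Nazarov, Sodin and Volberg (2004).

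**Lemma S.2.** *Let $J\subset[0,\bar z]$ be an interval of length at least $c_J$. There is $C_J\ge1$, depending only on $c_J$, such that $f\in\mathcal F$ and $\sup_J|f|\le e^{-C_J\mu}$ imply $|f(0)|\le1$.*

*Proof.* Say that $H_k(z)$ holds if $|f^{(j)}(z)|\le e^{j-k}M_j$ for $0\le j<k$. We first establish $H_K$ at the left endpoint $z_0$ of $J$.

Put $a=\min\{c_J,1/(36e^2)\}$ and $h=aK/\mu\le a/2$. A polynomial of degree less than $2K$ that is bounded by one on $[0,1]$ is bounded by $6^{2K}$ on the complex unit disc, by Bernstein's ellipse inequality. Its coefficients are therefore at most $36^K$ in absolute value. Apply this to the Taylor polynomial of $f$ on $[z_0,z_0+h]$. For $j\le K$,

$$
|f^{(j)}(z_0)|\le36^Kj!\,h^{-j}\Big\{e^{-C_J\mu}+\frac{M_{2K}h^{2K}}{(2K)!}\Big\}.
$$

We have $M_{2K}\le M_j\mu^{2K-j}$ and $j!/(2K)!\le\{e/(2K)\}^{2K-j}$. The second term thus contributes at most $M_j(18ea)^K\le M_je^{-K}/2$. For the first term, use $j!\le M_j$, $h^{-j}\le h^{-K}\le e^{\mu/a}$ and $K\le\mu/2$. It contributes at most $M_je^{-K}/2$ when $C_J$ is large. This proves $H_K(z_0)$.

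Next suppose that $H_k(z)$ holds with $k\ge2$, and that $z'\in[0,\bar z]$ satisfies $|z'-z|\le1/(e\mu_k)$. For $j<k$, Taylor's formula with the remainder bounded using $M_k$ gives

$$
|f^{(j)}(z')|\le\sum_{i=0}^{k-j}e^{j+i-k}M_{j+i}\frac{|z'-z|^i}{i!}\le e^{j-k}M_j\exp(e\mu_k|z'-z|)\le e^{j-k+1}M_j.
$$

Hence $H_{k-1}(z')$ holds. By (S.1), the steps $k=K,\dots,2$ can move from $z_0$ to zero. We obtain $H_1(0)$, which proves the claim. ∎

**Lemma S.3.** *In the setting of Lemma S.2, let $z_1,\dots,z_n\in[0,\bar z]$. Suppose that each subinterval of $J$ of length $\ell=n^{-1/32}$ contains at least $c_Jn\ell$ of these points, and that $\mu\le(\log n)/(100C_J)$. For $n\ge n_0(c_J)$, there is $\omega\in\mathbb R^n$ with*

$$
\|\omega\|\le n^{-15/32},\qquad\sup_{f\in\mathcal F}\Big|f(0)-\sum_i\omega_if(z_i)\Big|\le1.\tag{S.2}
$$

*Proof.* Write $\|f\|_n^2=n^{-1}\sum_if(z_i)^2$. Every point of $J$ lies in a subinterval of length $3\ell$. Each outer third of that subinterval contains a point where $|f|\le(c_J\ell)^{-1/2}\|f\|_n$. Comparing $f$ with the line through its values at these two points gives

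$$
\sup_J|f|\le C\ell^{-1/2}\|f\|_n+C\mu^2\ell^2,\qquad f\in\mathcal F.
$$

If $\|f\|_n\le n^{-1/32}$, the right side is at most $n^{-1/100}\le e^{-C_J\mu}$. Lemma S.2 then gives $|f(0)|\le1$.

Since $\mathcal F$ is convex and symmetric, rescaling shows that $|f(0)|\le1+n^{1/32}\|f\|_n$ for all $f\in\mathcal F$. Thus

$$
\sup_{f\in\mathcal F}\ \min_{\|\omega\|\le n^{-15/32}}\Big\{f(0)-\sum_i\omega_if(z_i)\Big\}\le1.
$$

The expression is affine in each argument and the ball is compact. The minimax theorem and symmetry of $\mathcal F$ give (S.2). ∎

### S.3 Proof of Theorem 2

In this section, $n$ denotes the size of each half of the sample, which affects only constants. Generic constants may depend on $\gamma$. Put $\delta=m_2$.

**Step 1: The first stage.** Since $S=\mathbb E(S+V\mid X)$, we have $B^{-1}\le S\le B$ and $|V|\le B$. Assumption 2 then gives $\alpha_0\ge B^{-1}$ and $\|\alpha\|\le C$. It also bounds from below the Gram matrix of the monomials in $W$ of degree at most two.

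The errors $Y-X^\top\beta$ have bounded conditional fourth moments. Both least squares fits therefore have error $O_p(n^{-1/2})$, uniformly over the class. Using $\hat\beta$ in the squared residuals changes the second fit by the same order. By (3) and Assumption 3, the map (4) is uniformly Lipschitz near the population coefficients. Hence, with probability at least $1-\gamma/4$,

$$
\|\hat\beta-\beta\|+\|\hat\alpha-\alpha\|\le Cn^{-1/2}.
$$

On this event, given the first half, $1/(X^\top\hat\alpha)$ has a density bounded below on an interval whose length is bounded below. Put $\bar z=\max_iz_i\le2B$, and let $J$ be the middle half of that interval. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\gamma/4$, we have $J\subset[0,\bar z]$ and the counting condition of Lemma S.3. The constant $c_J$ depends only on $B$ and $d$.

From now on, condition on the first half and on the second-half predictors, within these events.

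Write $R_z=\eta+zA=zU+(1+zV)\eta$. Independence gives $1+V/S_i\ge B^{-2}$ almost surely for each $i$. Since $|z_i-1/S_i|\le Cn^{-1/2}$, it follows that

$$
1+zV\ge(2B^2)^{-1},\qquad0\le z\le\bar z.
$$

Thus, given $(U,V)$, the density of $R_z$ is at most $2B^3$. Also

$$
\hat R_i=\eta_i+z_iA_i+e_i+e_i'\eta_i,\qquad|e_i|+|e_i'|\le Cn^{-1/2},\tag{S.3}
$$

where $e_i$ and $e_i'$ are fixed by the conditioning.

**Step 2: Derivatives in the contamination level.** Let $N_k$ be the supremum of $\mathbb ED^k$ over all $D\ge0$ satisfying $\mathbb ED^j\le m_j^j$ for every $j\ge2$. Then $N_0=1$, $N_1=\delta$, $N_2=\delta^2$ and $N_k^2\le N_{k-1}N_{k+1}$. The ratios $\nu_k=N_k/N_{k-1}$ are therefore nondecreasing. We set $\nu_k=\infty$ when $N_k=\infty$.

Let $\zeta$ have an even Schwartz density $\kappa$. Put $\psi(x)=\mathbb E(x+\zeta)_+$ and $f_v(z)=\mathbb E\psi(v-R_z)$, for $|v|\le\bar v$. The function $\psi(x)-x_+$ is nonnegative with integral $\mathbb E\zeta^2/2$. Hence

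$$
|f_v(0)-\Pi(v)|\le B\,\mathbb E\zeta^2/2.\tag{S.4}
$$

The following identity avoids any use of high moments of $\eta$:

$$
A=\frac{U+VR_z}{1+zV}.
$$

It gives $|A|\le C(|U|+|V|+|V||v-R_z|)$. For $k\ge2$ with $N_k<\infty$, this bound and the decay of $\kappa$ justify differentiation under the expectation:

$$
f_v^{(k)}(z)=\mathbb E\{(-A)^k\kappa^{(k-2)}(v-R_z)\}.
$$

Integrate first conditionally on $(U,V)$, and use $\mathbb E|V|^k\le B^{k-2}\delta^2$. For a constant $C_1=C_1(B,\tau)\ge1$,

$$
|f_v^{(k)}(z)|\le C_1^k\Big\{N_k\int|\kappa^{(k-2)}(x)|\,dx+\delta^2\int|x|^k|\kappa^{(k-2)}(x)|\,dx\Big\}.\tag{S.5}
$$

**Step 3: Sampling error.** For a vector $a$ fixed by the conditioning, define

$$
Z(a,g)=\sup_{|v|\le\bar v}\Big|\sum_ia_i\{g(v-\hat R_i)-\mathbb Eg(v-R_{z_i})\}\Big|.
$$

Let $\psi$ and $\tilde\psi$ correspond to smoothing variables $\zeta$ and $\tilde\zeta$. We claim that

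$$
\mathbb EZ(a,\psi)\le C\|a\|,\qquad\mathbb EZ(a,\psi-\tilde\psi)\le C\|a\|(s+\sqrt s),\tag{S.6}
$$

where $s=\mathbb E|\zeta|+\mathbb E|\tilde\zeta|$. The first bound also holds for $\psi(x)=x_+$.

To prove this, let

$$
D_a=\sup_y\Big|\sum_ia_i\{\mathbb I(\hat R_i\le y)-P(\hat R_i\le y)\}\Big|.
$$

Symmetrization, ordering the observations, and Doob's inequality give $\mathbb ED_a\le4\|a\|$. The centered version of $\sum_ia_i\psi(v-\hat R_i)$ has standard deviation at most $C\|a\|$ at $v=0$, and it is $D_a$-Lipschitz in $v$. By (S.3), changing the centering to the one in $Z$ costs at most $Cn^{-1/2}\sum_i|a_i|\le C\|a\|$. This proves the first bound.

For $g=\psi-\tilde\psi$, we have $|g'|\le1$, $\int|g'|\le s$, and

$$
g(v-R)=\int g'(v-y)\mathbb I(R\le y)\,dy.
$$

The centered sum is therefore at most $sD_a$. Every convex combination of $\hat R_i$ and $\eta_i+z_iA_i$ has density at most $C$. By (S.3) and the Cauchy–Schwarz inequality,

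$$
|\mathbb Eg(v-\hat R_i)-\mathbb Eg(v-R_{z_i})|\le Cn^{-1/2}\|g'\|_{L_2}\le Cn^{-1/2}\sqrt s.
$$

This proves the second bound.

**Step 4: Tuning.** Set

$$
L=\Big\lfloor\frac{\log n}{600C_1C_J}\Big\rfloor,\qquad\Theta=\sum_{k=1}^L\nu_k^{-1}.
$$

Carleman's inequality states that $\sum_k(x_1\cdots x_k)^{1/k}\le e\sum_kx_k$ for nonnegative $x_k$. Apply it with $x_k=1/\nu_k$ for $k\le L$. Since $N_k\le m_k^k$ and $m$ is nondecreasing, we obtain the first inequality in

$$
cT_n\le\Theta\le L/\delta.
$$

The second follows from $\nu_k\ge\delta$. We will construct $\hat\Pi$ so that

$$
\mathbb E\sup_{|v|\le\bar v}|\hat\Pi(v)-\Pi(v)|\le C(n^{-1/2}+\Theta^{-2}).\tag{S.7}
$$

Fix a constant $H$ with $\frac12\log H-2\ge8eBC_1$. Fix also a variable $\zeta_0$ with an even Schwartz density whose Fourier transform is supported in $[-1,1]$.

If $\delta\Theta\le6H$, take $\hat\Pi(v)=n^{-1}\sum_i(v-\hat R_i)_+$. We have $f_v'(0)=0$, because $\mathbb E(A\mid\eta)=0$. Apply (S.5) with $k=2$ and $\zeta=b\zeta_0$, and let $b\downarrow0$. This gives

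$$
|\mathbb E(v-R_z)_+-\Pi(v)|\le C\delta^2\le C\Theta^{-2}.
$$

Together with (S.6), this proves (S.7).

Assume henceforth that $\delta\Theta>6H$. Let $K'$ be the largest $k\le L$ with $\nu_k\le2L/\Theta$. Then $\sum_{k\le K'}1/\nu_k\ge\Theta/2$, and so $K'\ge3H$. Define

$$
K=\lfloor K'/2\rfloor,\qquad\Theta'=\sum_{k\le K}\nu_k^{-1},\qquad\lambda=\Theta'/H,\qquad\mu_k=2C_1(\lambda\nu_k+k).
$$

We have $\Theta/6\le\Theta'\le\Theta$, $\lambda^{-1}\le\delta$, and $\mu_{2K}\le6C_1L\le(\log n)/(100C_J)$.

To verify (S.1), put $p_k=1/(\Theta'\nu_k)$ for $k\le K$. These numbers are nonincreasing, sum to one, and are at most $1/H$. We claim that

$$
\sum_{k\le K}\min(Hp_k,1/k)\ge\log(\sqrt H/2).\tag{S.8}
$$

If $kp_k\le H^{-1/2}$ for every $k$, each summand is at least $\sqrt Hp_k$, which suffices. Otherwise, some $k_0$ has $k_0p_{k_0}>H^{-1/2}$, and then $k_0>\sqrt H$. For $k_0/\sqrt H\le k\le k_0$, we have $Hp_k\ge1/k$. Summing $1/k$ over this range proves (S.8).

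Since $1/\mu_k\ge\min(Hp_k,1/k)/(4C_1)$, the choice of $H$ gives $\sum_{k=2}^K1/\mu_k\ge2eB\ge e\bar z$. Lemma S.3 therefore applies. Let $\omega$ be the vector of least norm satisfying the second inequality in (S.2).

**Step 5: The smoothing kernel.** The two integrals in (S.5) arise from the omitted location and the omitted scale. We control both by randomizing the bandwidth.

Let $t_i$ be uniform on $[0,1/(\lambda\nu_i)]$ for $i\le2K$, independently of each other and of $\zeta_0$. Their sum $t$ lies in $[0,2H]$. Let $\kappa_b$, $\psi_b$ and $f_{b,v}$ correspond to $\zeta=be^t\zeta_0$. Bernstein's inequality for band-limited functions gives

$$
\int|\kappa_b^{(j)}(x)|\,dx\le b^{-j}.
$$

For the weighted integral, let $k_u$ be the density of $be^u\zeta_0$. Since $x\partial_xk_u=-(\partial_u+1)k_u$,

$$
x^j\partial_x^jk_u=\prod_{i=1}^j(-\partial_u-i)\,k_u.
$$

Average over the law of $t$, and transfer the $i$th operator to the uniform law of $t_i$. Applied to that law, $\partial-i$ produces a signed measure of total variation at most $2\lambda\nu_i+i$. The convolution of the resulting measures remains supported in $[0,2H]$. Therefore, for $j\le2K$,

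$$
\int|x|^{j+2}|\kappa_b^{(j)}(x)|\,dx\le b^2e^{4H}\,\mathbb E\zeta_0^2\prod_{i=1}^j(2\lambda\nu_i+i).
$$

Substitution in (S.5) gives, for $2\le k\le2K$,

$$
|f_{b,v}^{(k)}|\le C_1^k\Big\{N_kb^{2-k}+C\delta^2b^2\prod_{i=1}^{k-2}(2\lambda\nu_i+i)\Big\}.\tag{S.9}
$$

Recall that $N_k=\nu_1\cdots\nu_k$. If $b\ge1/\lambda$ and $\delta b\lambda\le B$, the right side of (S.9) is at most $C\lambda^{-2}M_k$, with $C$ independent of $k$. For such $b$, (S.2) yields

$$
\sup_{|v|\le\bar v}\Big|\sum_i\omega_if_{b,v}(z_i)-f_{b,v}(0)\Big|\le C\Theta^{-2}.\tag{S.10}
$$

**Step 6: Completing the bound.** Take $b=1/\lambda$. Then (S.10) applies, and the smoothing bias (S.4) is at most $C\Theta^{-2}$.

If $\delta>n^{-1/8}$, set $\hat\Pi(v)=\sum_i\omega_i\psi_b(v-\hat R_i)$. By (S.6), its sampling error is at most $Cn^{-15/32}$. Since $\Theta^{-2}\ge n^{-1/4}/L^2$, (S.7) follows.

If $\delta\le n^{-1/8}$, put $b'=n^{-1/16}\ge b$. Let $\omega'$ be the vector of least norm with $\sum_i\omega_i'p(z_i)=p(0)$ for every quadratic polynomial $p$. The counting condition on $J$ gives $|p(0)|\le C\|p\|_n$, so $\|\omega'\|\le Cn^{-1/2}$. Set

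$$
\hat\Pi(v)=\sum_i\omega_i(\psi_b-\psi_{b'})(v-\hat R_i)+\sum_i\omega_i'\psi_{b'}(v-\hat R_i).
$$

By (S.6), its sampling error is at most $C(n^{-15/32}\sqrt{b'}+n^{-1/2})\le Cn^{-1/2}$.

Since $\delta b'\lambda\le Lb'\le1$, (S.10) holds for both bandwidths. It remains to bound the extrapolation error of $\omega'$. We have $\nu_3\le2L/\Theta\le L\delta$, so (S.9) gives

$$
\sup|f_{b',v}'''|\le C\delta^2Ln^{-1/16}\le C\delta^2/L^2\le C\Theta^{-2}.
$$

Taylor's formula and $\sum_i|\omega_i'|\le C$ bound that extrapolation error by $C\Theta^{-2}$. This proves (S.7) in every case.

By Chebyshev's inequality, the $\tau$-quantile of $\eta$ lies in $[-\bar v,\bar v]$. By (1), the maximum in (5) thus differs from $\mathrm{ES}_\tau(\eta)$ by at most $\tau^{-1}\sup_{|v|\le\bar v}|\hat\Pi(v)-\Pi(v)|$. Step 1, (S.7) and Markov's inequality give

$$
\|\hat\theta-\theta_0\|\le C(n^{-1/2}+T_n^{-2})
$$

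with probability at least $1-\gamma$. The excess risk bound follows because $X$ is bounded. ∎

### S.4 Proof of Theorem 3

Let $\Sigma=\mathbb EXX^\top$, and let $\hat\Sigma$ be its sample version. Put

$$
F(\theta)=(\theta-\theta_0)^\top\Sigma(\theta-\theta_0),\qquad\hat F(\theta)=(\theta-\hat\theta)^\top\hat\Sigma(\theta-\hat\theta).
$$

The gradient of $F-\hat F$ is $2(\Sigma-\hat\Sigma)(\theta-\theta_0)+2\hat\Sigma(\hat\theta-\theta_0)$. By Theorem 2, with probability at least $1-\gamma$, its norm is at most $C\sqrt{r_n}$ on the convex hull of the candidates.

Let $\theta_1$ and $\theta_2$ minimize $\hat F$ and $F$ on that hull. Strong convexity of $F$ and the inequality $\hat F(\theta_1)\le\hat F(\theta_2)$ give

$$
c\|\theta_1-\theta_2\|^2\le F(\theta_1)-F(\theta_2)\le C\sqrt{r_n}\,\|\theta_1-\theta_2\|.
$$

Hence $R^\ddagger(\hat w)-\inf_wR^\ddagger(w)\le Cr_n$.

Let $q$ be the $\tau$-quantile of $\eta$. The variable $(q-\eta)_+$ is zero with probability $1-\tau$, and at least $\tau/(2B)$ with probability at least $\tau/2$. Its variance is therefore bounded below. Since $S+V\ge1/B$, every oracle risk is at least $c$, which proves the upper bound on the ratio.

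For the converse, take as candidates the two targets from the proof of Theorem 1. Under either model, the best weight has zero excess risk and oracle risk at most $C$. Theorem 1 gives the claim. ∎

### S.5 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Let $W$ be uniform on the unit ball. Take $S=1$ in case (i) and $S=2+W_1$ in case (ii). Let $\eta$ be standard normal, and let $\xi$ be uniform on $\{-a,a\}$, where $a=\min(m_2,1)/3$. Take $W$, $\eta$ and $\xi$ independent, and put $Y=S(\eta+\xi)$.

One model for $Y$ has $U=S\xi$, $V=0$ and innovation $\eta$. Another has $U=V=0$, scale $S\sqrt{1+a^2}$ and innovation $(\eta+\xi)/\sqrt{1+a^2}$. Both belong to the enlarged class. Their targets are $S\,\mathrm{ES}_\tau(\eta)$ and $S\,\mathrm{ES}_\tau(\eta+\xi)$.

Here $\Pi''$ is the normal density. Thus $\mathbb E\Pi(v-\xi)\ge\Pi(v)+ca^2$ on a fixed compact interval containing both quantiles. By (1), $\mathrm{ES}_\tau(\eta+\xi)\le\mathrm{ES}_\tau(\eta)-ca^2$. Since $a\ge m_2/(3B)$, the two-point bound completes the proof. ∎

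*Proof of Proposition 1.* For (i), let $\widetilde Y(u)=X^\top u-\tau^{-1}(X^\top u-Y)_+$. Every least squares fit with an intercept has the same sample mean as its response. Every averaged forecast therefore has sample mean at most $\max_un^{-1}\sum_i\widetilde Y_i(u)$.

These sample criteria are concave. Their limit, which is $\mathbb EY$ minus $\tau^{-1}$ times the expected check loss, tends to $-\infty$ as $\|u\|\to\infty$. Their maxima thus converge in probability to $\max_u\mathbb E\widetilde Y(u)$. By (1), this is at most

$$
\mathbb E\{\mathrm{ES}_\tau(Y\mid X)\}=-c_\tau\mathbb E\sqrt{S^2+\delta^2}\le\mathbb E(X^\top\theta_0)-c_\tau\delta^2/7,
$$

where $c_\tau=-\mathrm{ES}_\tau\{N(0,1)\}>0$. Since $X$ is bounded, with probability tending to one every averaged coefficient is at distance at least $c\delta^2$ from $\theta_0$. Positive definiteness of $\Sigma$ proves (i).

For (ii), the upper bound is Theorem 2 with $m_k=\delta\sqrt k$. Lemma S.1 with $\Omega=3\sqrt{8\log n}/\delta$ gives the lower bound $c\delta^4/(\log n)^2$. As $\delta$ is fixed, this term dominates $n^{-1}$ for large $n$. ∎
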